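\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}

\title{A Short Proof that Proportionality by Item Deletion Is Tractable for Three Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Proportionality by Item Deletion: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
In \textsc{Proportionality by Item Deletion (PID)}, agents have strict linear preferences over $m$ indivisible items, and as few items as possible must be deleted so that the rest can be allocated proportionally. Dorn, de Haan, and Schlotter solved PID for three agents in $O(m^{9+\omega})$ time, where $\omega \geq 2$ is the matrix multiplication exponent. We give a short proof of their theorem, with a deterministic running time of $O(m^{11})$, using no outside result beyond the basics of bipartite matching. With one further lemma, the same algorithm solves PID in $O(m^{n^3})$ time for every fixed number $n \geq 2$ of agents, which answers a question of these authors.
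\end{abstract}

\section{Introduction}

Suppose that $n$ agents wish to share $m$ indivisible items, and each agent reports only a strict ranking of the items. An allocation is \emph{proportional} if, for every $i$, each agent receives at least $i/n$ of her $i$ favorite items. This requirement can easily fail, for instance when two agents have the same first choice. One remedy is to withhold some items, and \textsc{Proportionality by Item Deletion (PID)} asks how few are enough.

The problem is delicate because a deletion takes an item away but also moves other items up in the rankings. Thus it can repair one shortage while causing another. Our aim is to handle this effect with as little machinery as possible.

\subsection{Related Work}

Aziz et al.~\cite{AGMW} showed that matching techniques decide in polynomial time whether a proportional allocation exists. Control problems in fair division were studied systematically by Aziz, Schlotter, and Walsh~\cite{ASW}. For two agents, proportionality coincides with envy-freeness, and PID is solved by an algorithm of Brams et al.~\cite{BKK}; see also~\cite{ASW}.

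The closest work is that of Dorn, de Haan, and Schlotter~\cite{DHS}, who introduced PID.\footnote{Our comparisons and lemma numbers refer to the arXiv version of~\cite{DHS}. An extended version appeared as~\cite{DHSj}; we have not compared against its full text.} They proved that it is $\mathsf{NP}$-complete when the number of agents is unbounded, and gave as their main result an $O(m^{9+\omega})$ algorithm for three agents. They asked whether every constant number of agents can be handled in polynomial time. We know of no other approach to their theorem, and of no earlier answer to their question.

Their algorithm repeatedly finds a minimal violation of Hall's condition and branches on the items to delete from it. An exchange argument with several tie-breaking rules shows that two deletions per step suffice. A domination relation shrinks the branching sets (this is needed only for speed), and recursive calls are merged by comparing \emph{deficiency patterns}, which describe how later violations may overlap the part already processed.

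\subsection{Our Contribution}

In Section~\ref{sec:three} we solve PID for three agents in $O(m^{11})$ time (Theorem~\ref{thm:three}). Since $\omega \geq 2$, this gives the theorem of Dorn et al.\ together with its time bound. The proof has two independent parts. First, an optimal solution can be built in stages, each deleting at most two items and leaving at most three undeleted items on its boundary. Second, a dynamic program finds the best solution built in this way.

Several ideas come from~\cite{DHS}, although we prove everything we need: the matching of items to slots, the two shapes of a violation and its small boundary, the device of putting three deleted items back, and dynamic programming over initial parts of the lists. In particular, our Lemma~\ref{lem:light} is a variant of their Lemma~4, and its final step parallels their final case.

The simplification comes from two changes. We only ask for \emph{some} violation containing at most two deleted items, and this can be proved by induction, without tie-breaking. More importantly, our table stores partial \emph{allocations} instead of sets of deleted items. These can be cut and pasted along a small boundary, as is familiar from algorithms on path decompositions. The algorithm therefore never examines a violation, and needs no deficiency patterns, branching sets, or domination.

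In Section~\ref{sec:fixed}, which is not needed for three agents, we apply the same dynamic program to any fixed number of agents (Theorem~\ref{thm:fixed}).

\section{Preliminaries}

\noindent
{\bf Preferences.}
Let $N$ be a set of $n \geq 2$ agents and $I$ a set of $m$ items. Each agent has a preference list that orders $I$ strictly. A \emph{prefix} of agent $x$ is the set of the first $i$ items of her list, for some $0 \leq i \leq m$. Prefixes always refer to the original lists, whatever has been deleted. We write $S-y$ for $S \setminus \{y\}$.

\medskip
\noindent
{\bf Proportionality and deletion.}
A set $S \subseteq I$ is \emph{feasible} if its items can be distributed so that each agent $x$ receives at least $|S \cap X|/n$ items from each of her prefixes $X$. In other words, a proportional allocation exists after deleting $I \setminus S$. The empty set is feasible. An instance of PID also contains an integer $k$, and asks for a feasible set with at least $m-k$ items. It thus suffices to find a feasible set of maximum size. By a \emph{maximal} feasible set we mean an inclusion-wise maximal one.

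\medskip
\noindent
{\bf Matchings.}
We use the augmenting path method and Hall's theorem~\cite{Hall}: a finite bipartite graph has a matching saturating one side if and only if every subset $A$ of that side has at least $|A|$ neighbors.

\section{Three Agents}
\label{sec:three}

The assumption $n=3$ matters only in Section~\ref{sec:chains}. We write the other lemmas for general $n$, since this costs nothing.

\subsection{Basic Concepts: Cuts and Obstructions}

A \emph{cut} $P=(P_x)_{x \in N}$ consists of one prefix of each agent. It \emph{covers} the items of $I(P)=\bigcup_x P_x$. With respect to a set $S \subseteq I$, the \emph{shape} of $P$ is the vector of the numbers $p_x=\lceil |S \cap P_x|/n \rceil$, and its \emph{demand} is $\sum_x p_x$. We call $P$ an \emph{obstruction for $S$} if
\[
|S \cap I(P)| < \sum_{x \in N} p_x .
\]

\begin{lemma}
\label{lem:hall}
A set $S \subseteq I$ is feasible if and only if there is no obstruction for $S$.
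\end{lemma}

\begin{proof}
A proportional allocation of $S$ gives each agent $x$ at least $p_x$ items of $S \cap I(P)$, so no cut $P$ is an obstruction.

Conversely, create a \emph{slot} $(x,j)$ for each $x \in N$ and $1 \leq j \leq \lceil |S|/n \rceil$, adjacent to the $n(j-1)+1$ items of $S$ that $x$ likes best. Given a set $A$ of slots, let $P_x$ be the shortest prefix of $x$ containing all neighbors of her slots in $A$. The cut $P$ has demand at least $|A|$, and $S \cap I(P)$ is the neighborhood of $A$. So if there is no obstruction, some matching saturates all slots. It uses all of $S$, as there are at least $|S|$ slots. A prefix of $x$ with $i$ items of $S$ contains the items matched to her first $\lceil i/n \rceil$ slots, so the resulting allocation is proportional.
\qed
\end{proof}

\begin{lemma}
\label{lem:count}
Let $P$ be an obstruction for $S$.
\begin{itemize}
\item[(a)] We have $\sum_x |(S \cap I(P)) \setminus P_x| \leq n(n-2)$.
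\item[(b)] If $J \subseteq S$ is feasible, then the number of items of $S \setminus J$ covered by $P$ is not divisible by $n$, and one of these items lies in at least two prefixes of $P$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $d$ be the demand. Since $|S \cap I(P)| \leq d-1$ and $|S \cap P_x| \geq np_x-(n-1)$, the sum in (a) is at most $n(d-1)-nd+n(n-1)=n(n-2)$.

For (b), let $P$ cover $h$ items of $S \setminus J$, of which $h_x$ lie in $P_x$. Passing from $J$ to $S$ adds $h$ covered items and raises the demand by at most $\sum_x \lceil h_x/n \rceil$. As $P$ is not an obstruction for $J$, we get $\sum_x \lceil h_x/n \rceil > h$. This is impossible if $n$ divides $h$, because $h_x \leq h$. It also implies $\sum_x h_x>h$, so some item is counted twice.
\qed
\end{proof}

\subsection{Chains: Deleting Two Items at a Time}
\label{sec:chains}

Let $N=\{a,b,c\}$, and let $P$ be an obstruction for $S$ with $s=\max_x p_x$. Then
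\[
3s-2 \;\leq\; |S \cap I(P)| \;\leq\; p_a+p_b+p_c-1 .
\]
Hence the shape of $P$ is either $(s,s,s)$ or a permutation of $(s,s,s-1)$. In the second case we call $P$ \emph{slant}, as in~\cite{DHS}. A slant obstruction covers exactly $3s-2$ items of $S$, and both prefixes with $p_x=s$ contain all of them.

\begin{lemma}
\label{lem:light}
Let $n=3$, let $J$ be a maximal feasible set, and let $J \subsetneq S \subseteq I$. Then some obstruction for $S$ covers exactly one or two items of $S \setminus J$.
\end{lemma}

\begin{proof}
Call an obstruction for a set $T \supseteq J$ \emph{light} if it covers at most three items of $T \setminus J$. By Lemma~\ref{lem:count}(b) it then covers one or two. We show by induction on $|S \setminus J|$ that $S$ has a light obstruction. For $|S \setminus J| \leq 3$ this follows from Lemma~\ref{lem:hall} and the maximality of $J$.

Suppose that $|S \setminus J| \geq 4$ and $S$ has no light obstruction. For each $y \in S \setminus J$, the set $S-y$ has a light obstruction by induction. Every such obstruction covers $y$, since otherwise it would be a light obstruction for $S$.

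Choose $y \in S \setminus J$ and a light obstruction $P$ for $S-y$ so that the demand is as large as possible. As $P$ covers at most three items of $S \setminus J$, it misses some $z \in S \setminus J$. Take a light obstruction $Q$ for $S-z$, and shorten its prefixes as far as possible without changing its shape. It remains a light obstruction, so it covers $z$; say $z \in Q_c$. Let $p$ be the shape of $P$ for $S-y$, and $q$ that of $Q$ for $S-z$.

The prefix $Q_c$ ends with the $(3q_c-2)$th item of $S-z$ in the list of $c$. This item comes after $z$, whereas $P_c$ ends before $z$. Thus $|S \cap P_c| \leq 3q_c-3$, and so $p_c<q_c$. Put $s=\max_x p_x$. The demand of $Q$ is at most that of $P$, hence at most $3s$, so no entry of $q$ exceeds $s$. Up to exchanging $a$ and $b$, this forces
\[
p=(s,s,s-1) \qquad \text{and} \qquad q=(s-1,s,s).
\]

Now $P_b$ contains $3s-2$ items of $S-y$, none of which is $z$, so $Q_b \subseteq P_b$. As $Q$ is slant, all items of $S-z$ in $Q_c$ lie in $Q_b$, and hence in $P_b$. Therefore $z$ is the only item of $S$ covered by the cut $R=(P_a,P_b,Q_c)$ and not by $P$. So $R$ covers $3s-1$ items of $S-y$, at most three of them outside $J$. Its demand for $S-y$ is $3s$, because $Q_c$ contains $3s-1$ items of $S$. Thus $R$ is a light obstruction for $S-y$ with larger demand than $P$, a contradiction.
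\qed
\end{proof}

\noindent
{\bf Boundaries and chains.}
The following definitions apply to any $n$. A set $U \subseteq I$ is \emph{initial} if $U=I(P)$ for some cut $P$. Its \emph{boundary} $\partial U$ consists of the items of $U$ that some agent ranks below an item outside $U$. Observe that every item of $\partial I(P)$ is \emph{split} by $P$, meaning that it lies in some but not all prefixes of $P$.

A \emph{$\beta$-chain} for a set $J \subseteq I$ is a sequence $\emptyset=U_0 \subsetneq U_1 \subsetneq \dots \subsetneq U_r=I$ of initial sets such that, for $1 \leq i \leq r$,
\[
|J \cap \partial U_i| \leq \beta \qquad \text{and} \qquad |(U_i \setminus U_{i-1}) \setminus J| < n .
\]

\begin{lemma}
\label{lem:chain}
If $n=3$, then every maximal feasible set $J$ has a $3$-chain.
\end{lemma}

\begin{proof}
Start with $U_0=\emptyset$. As long as $S_i=J \cup (I \setminus U_{i-1})$ differs from $J$, take an obstruction $P^i$ for $S_i$ from Lemma~\ref{lem:light} and set $U_i=U_{i-1} \cup I(P^i)$. Each step adds one or two items outside $J$. When none are left, append $I$ if it has not been reached; note that $\partial I=\emptyset$.

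It remains to bound $|J \cap \partial U_i|$. By Lemma~\ref{lem:count}(a), each $P^j$ splits at most three items of $S_j \supseteq J$, and at most one item of $S_j$ lies in exactly one prefix of $P^j$.

Let $R_x$ be the longest of $P^1_x, \dots, P^i_x$, so that $U_i=I(R)$. We show that $R$ splits at most three items of $J$. By Lemma~\ref{lem:count}(b), some $y \in S_i \setminus J$ lies in two prefixes of $P^i$, say those of $a$ and $b$. Since $y \notin U_{i-1}$, we have $R_a=P^i_a$ and $R_b=P^i_b$. If also $R_c=P^i_c$, we are done.

Otherwise $R_c=P^j_c$ for some $j<i$, so $y \notin R_c \supseteq P^i_c$. Then $P^i$ splits $y$, and hence splits at most two items of $J$. Any further item of $J$ split by $R$ lies outside $I(P^i)$. It therefore lies in $P^j_c$ but in neither $P^j_a$ nor $P^j_b$, and there is at most one such item.
\qed
\end{proof}

\subsection{Dynamic Programming along a Chain}
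\label{sec:dp}

In this subsection $n$ and $\beta$ are constants.

\medskip
\noindent
{\bf States.}
Consider a map $\pi: U \to N \cup \{\bot\}$ on an initial set $U$. It \emph{deletes} the items mapped to $\bot$, and \emph{keeps} the others by giving them to agents. The \emph{surplus} of agent $x$ on a set $X \subseteq U$ is
\[
e_x(X)=n\,|X \cap \pi^{-1}(x)|-|X \cap \pi^{-1}(N)| ,
\]
which is additive in $X$. We call $\pi$ a \emph{state} if it keeps at most $\beta$ items of $\partial U$, and $e_x(X) \geq 0$ for each agent $x$ and each of her prefixes $X \subseteq U$. The states on $I$ are exactly the proportional allocations of feasible sets.

\medskip
\noindent
{\bf Types.}
The \emph{type} of a state $\pi$ consists of its domain $U$, the restriction of $\pi$ to $\partial U$, and the surpluses $e_x(U)$ for $x \in N$. The longest prefix of $x$ inside $U$ contains $U \setminus \partial U$, so $e_x(U) \geq -\beta$. Since $\sum_x e_x(U)=0$, only $O(1)$ surplus vectors occur. There are $O(m^n)$ initial sets, and $O(m^\beta)$ ways to choose the kept boundary items and their owners. Hence there are $O(m^{n+\beta})$ types.

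\begin{lemma}
\label{lem:paste}
Let $\pi$ and $\pi'$ be states of the same type, and let $\rho$ be a state extending $\pi$. Replacing $\pi$ by $\pi'$ within $\rho$ yields a state $\rho'$ of the same type as $\rho$.
\end{lemma}

\begin{proof}
Let $U \subseteq W$ be the domains of $\pi$ and $\rho$, and let $C=U \setminus \partial U$. The maps $\rho$ and $\rho'$ agree outside $C$, in particular on $\partial W$. They have the same surpluses on $U$ and on $\partial U$, hence on $C$, and hence on every set $X$ with $C \subseteq X \subseteq W$.

Now let $X \subseteq W$ be a prefix of $x$. If $X \subseteq U$, then her surplus on $X$ under $\rho'$ is non-negative because $\pi'$ is a state. Otherwise $X$ contains an item outside $U$, and therefore all of $C$, so her surplus is the same as under $\rho$.
\qed
\end{proof}

\noindent
{\bf The algorithm.}
We maintain a table with at most one state of each type, initially holding only the empty state. For $u=0,\dots,m-1$ in turn, we perform the following steps for each stored state $\pi$ whose domain $U$ has size $u$, and each $Y \subseteq I \setminus U$ with $|Y|<n$.

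\smallskip
{\bf Step 1: Extend.} Let $D=\pi^{-1}(\bot) \cup Y$. Among the states that properly extend $\pi$ and delete exactly $D$, compute one of each type that occurs.

{\bf Step 2: Update.} Make each computed state the table entry for its type, unless the present entry deletes at most $|D|$ items.

\smallskip
\noindent
At the end, we return a stored state on $I$ with the fewest deletions.

\begin{lemma}
\label{lem:step}
Step 1 can be carried out in $O(m^3)$ time.
\end{lemma}

\begin{proof}
Let $S=I \setminus D$. Suppose that $W$ is the domain of a desired state. Let $v=|S \cap W|$, and let $\ell_x$ be the number of items of $S$ in the longest prefix of $x$ inside $W$. Then $v-\beta \leq \ell_x \leq v$. Moreover, $W$ consists of $D$ and, for each agent $x$, her $\ell_x$ best items of $S$. So we can list $O(m)$ candidates for $W$. For each, we check in $O(m)$ time that it is initial, properly contains $U$, and satisfies $|S \cap \partial W| \leq \beta$, and we compute its values $v$ and $\ell_x$.

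Given $W$ and $D$, only $O(1)$ types are possible. Each prescribes the number $k_x=(v+e_x(W))/n$ of items that $x$ receives. We discard the type unless every $k_x$ is an integer with $k_x \geq \ell_x/n$. Create slots $(x,j)$ for $1 \leq j \leq k_x$. If $n(j-1)+1 \leq \ell_x$, join $(x,j)$ to the $n(j-1)+1$ items of $S$ that $x$ likes best; otherwise join it to all of $S \cap W$. Then remove the edges between slots of $x$ and items that $\pi$ or the type gives to another agent. As in Lemma~\ref{lem:hall}, a perfect matching between the slots and $S \cap W$ yields a desired state of this type. Conversely, such a state yields a perfect matching if each agent fills her slots in order of preference.

The neighborhoods of the slots of one agent are initial segments of a single list. A search for an augmenting path can therefore scan each of these $n$ lists just once, and takes $O(m)$ time. So each of the $O(m)$ matching problems is solved in $O(m^2)$ time.
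\qed
\end{proof}

\begin{lemma}
\label{lem:dp}
The algorithm runs in $O(m^{2n+\beta+2})$ time. If some feasible set of maximum size has a $\beta$-chain, then it returns a proportional allocation of a feasible set of maximum size.
\end{lemma}

\begin{proof}
We process $O(m^{n+\beta})$ states, each with $O(m^{n-1})$ sets $Y$. By Lemma~\ref{lem:step}, each pair takes $O(m^3)$ time, which also covers the table updates.

Let $J$ be a feasible set of maximum size with a $\beta$-chain $U_0,\dots,U_r$, and let $\rho$ be a state on $I$ keeping exactly $J$. Its restriction $\rho_i$ to $U_i$ is a state. We claim that the final table contains a state of the same type as $\rho_i$ that deletes no more items than $\rho_i$. The case $i=r$ proves the lemma.

The claim is trivial for $i=0$. Let $\pi$ be the entry it provides for $i-1$. Entries with domain $U_{i-1}$ are written only while smaller domains are processed, so the algorithm processes $\pi$, in particular with $Y=(U_i \setminus U_{i-1}) \setminus J$. By Lemma~\ref{lem:paste}, replacing $\rho_{i-1}$ by $\pi$ within $\rho_i$ gives a state of the same type as $\rho_i$ that deletes exactly $D=\pi^{-1}(\bot) \cup Y$. So Step 1 finds a state of this type with $|D| \leq |U_i \setminus J|$ deletions, and the claim for $i$ follows from Step 2.
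\qed
\end{proof}

\begin{theorem}
\label{thm:three}
For three agents with strict preferences over $m$ items, PID can be solved deterministically in $O(m^{11})$ time.
\end{theorem}

\begin{proof}
A feasible set of maximum size is maximal, so it has a $3$-chain by Lemma~\ref{lem:chain}. Apply Lemma~\ref{lem:dp} with $n=\beta=3$.
\qed
\end{proof}

\section{Constant Number of Agents}
\label{sec:fixed}

If we accept a larger boundary, a chain can be obtained for any $n$ by reading all preference lists at the same pace.

\begin{lemma}
\label{lem:sweep}
Every maximal feasible set $J$ has a $\beta$-chain for $\beta=n^3-n^2-n$.
\end{lemma}

\begin{proof}
Put $w=n(n-2)$, so that $\beta=w+n(w+1)$. The agents read their lists in rounds $t=0,1,\dots,|J|$. In round $t$, each agent in turn continues reading, one item at a time, until she has read $t+1$ items of $J$ in total or her list ends. Throughout round $t$, every agent has thus read $t$ or $t+1$ items of $J$.

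The set of items read by at least one agent is always initial, and grows from $\emptyset$ to $I$ one item at a time. Among the sets $U$ that arise, retain those with $|J \cap \partial U| \leq \beta$; these include $\emptyset$ and $I$. We claim that they form a $\beta$-chain.

Otherwise there are consecutive retained sets $U \subsetneq U'$ and a set $Y \subseteq (U' \setminus U) \setminus J$ of $n$ items. By maximality, $J \cup Y$ has an obstruction $P$. By Lemma~\ref{lem:count}(b), $P$ covers some $y \in Y$ and misses some $z \in Y$. Let $v=|J \cap I(P)|$. By Lemma~\ref{lem:count}(a), $P$ splits at most $w$ items of $J$, and $v-w \leq |J \cap P_x| \leq v$ for all $x$.

It follows that $y$ is first read in round $v$ or earlier, and $z$ in round $v-w$ or later. Hence at some moment of a round $t$ with $v-w \leq t \leq v$, exactly one of $y$ and $z$ has been read. Indeed, take the moment just after the first of them is read, or the start of round $v-w$ if that comes later. Let $R$ be the cut read at this moment. Then $U \subsetneq I(R) \subsetneq U'$.

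For each $x$, the prefixes $P_x$ and $R_x$ both contain between $v-w$ and $v+1$ items of $J$, so they differ in at most $w+1$ items of $J$. An item split by $R$ is either split by $P$ or lies in one of these $n$ differences. Therefore $|J \cap \partial I(R)| \leq w+n(w+1)=\beta$, and $I(R)$ was retained, a contradiction.
\qed
\end{proof}

\begin{theorem}
\label{thm:fixed}
For every fixed $n \geq 2$, PID for $n$ agents with strict preferences over $m$ items can be solved in $O(m^{n^3})$ time, where the hidden constant depends on $n$.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:sweep} and~\ref{lem:dp}. The exponent is $n^3-n^2+n+2 \leq n^3$.
\qed
\end{proof}

\section{Conclusion}

For a constant number of agents, PID is tractable because every maximal feasible set can be built in stages with few deletions and few kept boundary items. For three agents, two deletions and three boundary items suffice, which gives the theorem of Dorn et al.\ with running time $O(m^{11})$.

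The exponent in Theorem~\ref{thm:fixed} grows with $n$. Our method therefore does not settle the further question from~\cite{DHS} of whether PID is fixed-parameter tractable in the number of agents. It would also be interesting to know how far the exponent for three agents can be lowered.

\end{document}
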